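# Tighter Variational Bounds Must Give Up Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding particles to the importance weighted auto-encoder (IWAE) tightens its bound but lowers the signal-to-noise ratio (SNR) of the inference network gradient. We determine how much of this loss can be avoided by differentiating a different objective.

Take any objective that makes $T$ adaptive queries to the model and has a uniformly small gap. We show that on some model with bounded weights, its mean SNR over any training path that removes the estimator's noise is at most $(1+o(1))\sqrt T\,G/\chi$. Here $G$ is the initial gap and $\chi$ is the initial coefficient of variation of the weights. The MIWAE and CIWAE objectives of Rainforth et al. attain this limit, including the constant. A new objective attains it at every point of a path.

For bounds computed from $T$ independent weights, we also solve the problem at a single parameter value of any fixed regular model. The smallest gap compatible with an SNR of $S$ is $\Theta\big(S\sqrt{\log(1+S^2)}/T\big)$ for $1\le S\lesssim\sqrt T$. In particular, no such bound can be as tight as IWAE and have a growing SNR.

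## 1 Introduction

A variational bound serves two purposes. It stands in for the log evidence when the generative network is trained, and its gap is the loss from which the inference network learns. The first purpose calls for a small gap. The second needs a gap that can be detected above the Monte Carlo noise.

Rainforth et al. (2018) exhibited this conflict in IWAE. With $T$ particles, the gap is of order $1/T$ and the SNR of the inference gradient is of order $1/\sqrt T$. They proposed two looser objectives, MIWAE and CIWAE, which recover signal from the same weights. A third method, PIWAE, gives each network its own objective.

Their analysis leaves open whether the conflict is peculiar to IWAE. A better function of the weights, or a better way to place the samples, might give a single objective that is both tight and easy to train.

We prove that the conflict is general, and we find its size in two settings.

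- To sustain a mean SNR of $S$ while training removes the estimator's noise, an arbitrary adaptive algorithm needs a gap of about $S\chi/\sqrt T$ in the worst case. The constant is exact as the gap tends to zero.
- To reach an SNR of $S\ge 1$ at one parameter value of a fixed model, a bound built from independent weights needs a gap of order $S\sqrt{\log(1+S^2)}/T$. The order is exact, including the logarithm.

The first limit is met by MIWAE and CIWAE, and by a dispersion-penalized objective whose SNR stays at the limit all the way to the posterior. The second is met by the minimum of IWAE and a shifted CIWAE.

## 2 Background and Notation

Fix a data point $x$, and write $p(z)=p_\theta(x,z)$ and $Z=\int p$. A reparameterized proposal $q_\phi$ produces weights $w=p(z)/q_\phi(z)$. We write $\sigma[\cdot]$ for standard deviation, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and a bar for a sample average.

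An *objective* is a random variable $F$ computed from $p$, the current proposal, and a seed $\omega$ with a fixed law. We assume it has finite variance. For a scalar parameter $\phi$, its gap, gradient estimator and SNR are

$$
G=\log Z-\mathbb E F,\qquad \Delta=\partial_\phi F\ \text{ at fixed }\omega,\qquad \mathrm{SNR}=|\mathbb E\Delta|/\sigma[\Delta].
$$

The standard examples use $T=MK$ independent weights:

$$
F_{\rm IWAE}=\log\bar w,\qquad
F_{\rm MIWAE}=\frac1M\sum_{m=1}^M\log\frac1K\sum_{k=1}^K w_{m,k},\qquad
F_{\rm CIWAE}=\beta\,\overline{\log w}+(1-\beta)\log\bar w .
$$

A *training path* is a family of reparameterized proposals indexed by $\phi\in[0,1]$, along which $F_\phi$ is almost surely absolutely continuous and $\int_0^1\|\Delta_\phi\|_2\,d\phi<\infty$. It may depend on $p$. It *removes a fraction $\rho$ of the noise* if $\sigma[F_1]\le(1-\rho)\sigma[F_0]$. Its *mean SNR* is

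$$
\overline{\mathrm{SNR}}=\Big|\int_0^1\mathbb E\Delta_\phi\,d\phi\Big|\Big/\int_0^1\sigma[\Delta_\phi]\,d\phi .
$$

This does not depend on the speed at which the path is traversed. If $\mathbb E\Delta_\phi\ge0$ and $\sigma[\Delta_\phi]>0$ throughout, it is the average of $\mathrm{SNR}_\phi$ with weights $\sigma[\Delta_\phi]$. It then also bounds the lowest SNR on the path from above.

IWAE is due to Burda et al. (2016), and its gap is asymptotic to $\mathrm{Var}[w]/(2TZ^2)$ (Domke & Sheldon, 2018). Coupled samples (Domke & Sheldon, 2019) and jackknife corrections (Nowozin, 2018) can reduce this bias. The work closest to ours, after Rainforth et al. (2018), is that of Daudel et al. (2023) and Daudel & Roueff (2024). They identify a trade-off between bias and SNR within the one-parameter VR-IWAE family. We are not aware of an earlier limit that applies to all objectives.

A separate line of work keeps the IWAE bound and replaces $\Delta$ by another gradient estimator, obtaining an SNR of order $\sqrt T$ (Tucker et al., 2019; Liévin et al., 2020; Daudel et al., 2026; Jiang et al., 2026). Those estimators, like PIWAE, are not obtained by plain differentiation of a single $F$. Our limits do not apply to them, and they explain why a change of objective cannot replace them.

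## 3 Limits on the Signal-to-Noise Ratio of Any Objective

A *$T$-query objective* has full knowledge of the current proposal and unlimited computation, but accesses $p$ through at most $T$ queries. Each query chooses a point $z$ as a measurable function of the seed and the earlier answers. It returns $p(z)$ and all derivatives of $p$ at $z$.

Our hard models have well-behaved weights. The latent space is $[0,1]$, and the initial proposal $q_0$ is uniform with the identity reparameterization. Let $\mathcal P$ be the set of smooth functions $p:[0,1]\to[1,2]$ with

$$
\chi=\chi(p):=\sigma[p(u)]/Z\ \ge\ 1/5,\qquad u\sim q_0 .
$$

**Theorem 1.** *Let $T\ge1$ and $0<\varepsilon<1/3$. Let $F$ be a $T$-query objective whose gap at $q_0$ satisfies $0\le G_0\le\varepsilon$ for all $p\in\mathcal P$. Then there is a $p\in\mathcal P$ for which*

$$
\sigma[F_0]\ge(1-3\varepsilon)\,\chi/\sqrt T. \tag{1}
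$$

*For this $p$, every training path from $q_0$ that removes a fraction $\rho>0$ of the noise satisfies*

$$
\overline{\mathrm{SNR}}\le\frac{\sqrt T\,|G_0-G_1|}{\rho\,(1-3\varepsilon)\,\chi}. \tag{2}
$$

*Outline of proof.* The full proof is in Appendix A. The total signal along a path is the change in the gap, and the total gradient noise is at least the change in $\sigma[F]$. So (2) follows from (1).

Classical bounds on Monte Carlo error (Bakhvalov, 1959) do not give (1). A high SNR requires $G_0\gg T^{-1/2}$, and then the bias alone accounts for that error. Averaging over random models is also insufficient, because the resulting variance might lie between models. We first freeze the parts of the model that the algorithm is likely to inspect. Two runs on one model then behave like runs on independent models, and a Cramér–Rao bound applies to the variance within a model.

When a lower bound is ascended, $|G_0-G_1|\le G_0$. Thus even a mean SNR of one costs a gap of order $T^{-1/2}$, the square root of the gap of IWAE.

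Every path that ends at the posterior has $\rho=1$ for the three objectives of Section 2. The same may be assumed for any algorithm that sees the model only through the weight as a function of the base noise, and whose output shifts by $\log c$ when that function is multiplied by $c$. At the posterior, such an algorithm outputs $\log Z+F^\circ(\omega)$, where $F^\circ$ is its output on the constant function $1$. Subtracting $F^\circ-\mathbb EF^\circ$ makes $\rho=1$ and changes neither the gap nor the gradient. This covers antithetic, stratified, quasi-Monte Carlo and adaptive choices of the base noise. Since (2) is unchanged by adding a constant to $F$, estimators with a small bias of either sign are covered as well.

Some condition on $\rho$ is necessary. Section 5 gives an objective that escapes the trade-off by making no use of the inference network when it estimates $Z$.

### 3.1 A Single Parameter Value

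The model in Theorem 1 depends on the objective and oscillates on a scale that depends on $T$. The conclusion is also an average. For objectives built from independent weights, we can remove both limitations.

A *weight-based bound* is a Lipschitz function $F$ of $T$ i.i.d. log weights $\ell_k=\log w_k$ with two properties:

- $F(\ell_1+c,\dots,\ell_T+c)=F(\ell_1,\dots,\ell_T)+c$ for all real $c$;
- $\mathbb EF\le\log\mathbb Ee^{\ell_1}$ for every integrable law of the log weights.

The Lipschitz constant may depend on $T$ in any way. IWAE, MIWAE, CIWAE and VR-IWAE are all of this form.

Fix the model and the parameter value. Let $g=\partial_\phi\ell$ be the reparameterized derivative of one log weight, and put $m(\ell)=\mathbb E[g\mid\ell]$ and $v(\ell)=\mathrm{Var}[g\mid\ell]$. We call the point *regular* if the following hold.

- **(R0)** $\ell$, $g$, $w$ and $wg$ are square integrable, and $\mathbb E[wg]=0$.
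- **(R1)** $\mathbb E[(1+m^2)/v]<\infty$.
- **(R2)** The law $P$ of $\ell$ has a density on an open interval, on which $m$ is $C^1$. For some constants $c_0$, $I$ and $t_0>0$, the equation $\dot\ell=m(\ell)-c_0$ has a flow $\Phi_t$ on this interval for $|t|\le t_0$, and the law $P_t$ of $\Phi_t(\ell)$ satisfies $\|dP_t/dP-1\|_2^2\le It^2$.

The identity in (R0) is $\partial_\phi Z=0$. Condition (R1) says that a weight does not determine its own derivative. Condition (R2) is a finite-information condition. Section 4 checks all three in a standard model.

**Theorem 2.** *At a regular point, put $\kappa=\mathbb E[1/v]^{-1/2}$ and $\Gamma=\mathbb E[m^2/v]^{1/2}$. There is a $c>0$, depending only on the point, such that for every $T$ and every weight-based bound, $S=\mathrm{SNR}$ satisfies*

$$
\sigma[\Delta]\ge\frac{\kappa}{\sqrt T},\qquad S\le\Gamma\sqrt T,\qquad G\ge c\,\frac{S\sqrt{\log(1+S^2)}}{T}. \tag{3}
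$$

*Outline of proof.* The full proof is in Appendix B. Move the law of the weights in the direction that increases the bound. By a change of measure, a gradient with SNR $S$ keeps half of its mean over a distance of order $\sqrt{\log(1+S^2)/T}$. Over that distance the bound rises with slope at least of order $S/\sqrt T$. It cannot rise above the log evidence, so the gap must cover the rise.

Theorem 2 places IWAE at a threshold. A sequence of bounds with $G=O(1/T)$ has a bounded SNR, and a sequence with $G=o(1/T)$ has an SNR that tends to zero.

The first inequality in (3) also gives an unweighted version of (2) on a fixed model. Along a training path of regular points with $\kappa\ge\kappa_0$ and $\mathbb E\Delta_\phi\ge0$,

$$
\int_0^1\mathrm{SNR}_\phi\,d\phi\le\frac{\sqrt T}{\kappa_0}\int_0^1\mathbb E\Delta_\phi\,d\phi\le\frac{\sqrt T\,G_0}{\kappa_0}. \tag{4}
$$

## 4 The Gaussian Model

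Rainforth et al. (2018) tested their rates on the model $z\sim\mathcal N(\mu,I_D)$, $x\mid z\sim\mathcal N(z,I_D)$, with proposal $\mathcal N(Ax+b,\tfrac23I_D)$ and $D=20$. Let $d=Ax+b-(x+\mu)/2$ be the offset of the proposal mean from the posterior mean.

**Proposition 1.** *If $D\ge3$ and $d_j\ne0$, the point is regular for $\phi=b_j$, and $\mathbb Eg=-2d_j$.*

The proof is in Appendix C.

In this model, the cost of a high SNR falls directly on the generative network. By the shift property, the gap of a weight-based bound depends on $(\mu,b)$ only through $d$. Hence $\partial_{\mu_j}G=-\frac12\partial_{b_j}G$, and (3) gives

$$
\big|\partial_{\mu_j}\mathbb EF-\partial_{\mu_j}\log Z\big|=\tfrac12\big|\partial_{b_j}\mathbb EF\big|\ge\frac{\kappa\,\mathrm{SNR}(b_j)}{2\sqrt T}. \tag{5}
$$

So any weight-based bound whose generative gradient has bias $O(1/T)$, as IWAE's does, has an inference SNR of $O(1/\sqrt T)$.

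## 5 New Estimators

We now match both limits.

### 5.1 Along a Path

For $p\in\mathcal P$, let $\Pi(z)=\int_0^zp$. Define the *straight path* by

$$
z_\phi(u)=\Pi^{-1}\big((1-\phi)\Pi(u)+\phi Zu\big),\qquad u\sim q_0 .
$$

Each $z_\phi$ is a diffeomorphism of $[0,1]$, and the weight is

$$
w_\phi(u)=p(z_\phi(u))\,z_\phi'(u)=(1-\phi)p(u)+\phi Z .
$$

The path therefore runs from $q_0$ to the posterior, with bounded weights and bounded weight derivatives.

Our first new objective is the *dispersion-penalized* IWAE,

$$
F_{\rm D}=\log\bar w-\beta\,\frac{\big(\frac1T\sum_k(w_k-\bar w)^2\big)^{1/2}}{\bar w}.
$$

It is a lower bound because $F_{\rm D}\le F_{\rm IWAE}$. The form of the penalty comes from sample variance penalization (Maurer & Pontil, 2009). Its population value is minimized by the proposal with the least weight variance, which Rainforth et al. identified as the large-$K$ target of IWAE.

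**Theorem 3.** *There is an absolute constant $C$ such that the following hold on the straight path, for all $p\in\mathcal P$, all $T$ and all $\beta\in(0,1]$.*

1. *MIWAE has $G_0=\Theta(1/K)$ and $\overline{\mathrm{SNR}}\ge(1-C/\sqrt K)\,\sqrt T\,G_0/\chi$.*
2. *CIWAE has $G_0=\Theta(\beta+1/T)$ and $\overline{\mathrm{SNR}}\ge(1-C\beta-C/\sqrt T)\,\sqrt T\,G_0/\chi$.*
3. *$F_{\rm D}$ has $G_0=O(\beta+1/T)$ and, at every $\phi\in[0,1)$, $\mathrm{SNR}_\phi\ge\big(1-C\beta-C/(\beta T)\big)\sqrt T\,G_0/\chi$.*

*In each case $\mathbb E\Delta_\phi\ge0$, $G_1=0$ and $\rho=1$.*

The proof is in Appendix D. Together with Theorem 1, it shows that MIWAE and CIWAE give the best worst-case mean SNR per unit of gap among all $T$-query objectives, up to a factor $1+o(1)$ as the gap tends to zero. Part 3 shows that the limit remains sharp for the lowest SNR on the path.

To see why Theorem 1 needs $\rho>0$, compute the first term of $F_{\rm D}$ from $T$ additional samples of the fixed proposal $q_0$. The gap is still $O(\beta+1/T)$. Only the penalty now depends on $\phi$, so (10) below gives an SNR of order at least $\sqrt T$ for every $\beta$. The inference network, however, no longer helps to estimate $Z$.

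### 5.2 At a Single Parameter Value

Let $\hat L=\log\bar w-\bar\ell$, which estimates $L=\mathrm{KL}(q_\phi\,\|\,p/Z)$. Our second objective applies the CIWAE penalty only above a fixed threshold $L_0$:

$$
F_{\rm H}=\log\bar w-\beta(\hat L-L_0)_+=\min\{F_{\rm IWAE},\ F_{\rm CIWAE}+\beta L_0\}.
$$

This is a weight-based bound. The hinge resembles the free bits of Kingma et al. (2016), which threshold the divergence to the prior.

**Theorem 4.** *Suppose that (R0) holds, $\ell$ has a density, and $\mathbb Eg\ne0$. There are $c',C',T_0>0$ such that, for all $T\ge T_0$ and $1\le S\le c'\sqrt T$, some choice of $\beta$ and $L_0$ gives*

$$
\mathrm{SNR}\ge S\qquad\text{and}\qquad G\le C'\,\frac{S\sqrt{\log(1+S^2)}}{T}.
$$

The proof is in Appendix E. Theorem 2 is therefore sharp throughout this range, at every regular point where the VAE gradient is non-zero. For example, the $\sqrt T$ SNR rate of the VAE is compatible with a gap of order $\sqrt{\log T/T}$, and with no smaller order. The threshold is tuned to the point, and (4) shows that no fixed bound can keep this advantage along an ascending path.

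## 6 Conclusions

The loss of inference signal found in IWAE extends to every objective that is differentiated directly and that relies on the inference network to reduce its noise. In the worst case over models, the best mean SNR is $(1+o(1))\sqrt T\,G/\chi$, and MIWAE and CIWAE already achieve it. At one parameter value, weight-based bounds can do better, by the amount that Theorems 2 and 4 determine. Passing these limits in general requires a modified gradient estimator or separate objectives for the two networks.

We have not shown that Theorem 2 is sharp for $S<1$, and we have not tested the new objectives empirically. Theorem 1 also leaves room for gains on restricted classes of models, such as smooth low-dimensional ones.

---

## Appendix A. Proof of the Limit Along a Path

We begin with a lemma about algorithms that read bits. Freezing the likely queries is the heavy-query idea of Impagliazzo & Rudich (1989) and Barak & Mahmoody-Ghidary (2009). The last step is the sequential Cramér–Rao inequality (Wolfowitz, 1947). Integrating that inequality to handle bias is standard in statistical models; see Derumigny & Schmidt-Hieber (2023).

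**Lemma 1.** *Let $\mathcal A(y,\omega)\in[-B,B]$ be the output of an algorithm with seed $\omega$ that adaptively reads at most $T$ coordinates of $y\in\{0,1\}^N$. For each $\eta>0$, one can fix the values of at most $2^{T+1}B^2T^2/\eta$ coordinates so that the following holds for all $t\in(0,1)$. If the free coordinates are i.i.d. Bernoulli$(t)$ and $\mathcal M(t)=\mathbb E_t\mathcal A$, then*

$$
t(1-t)\,\mathcal M'(t)^2\le T\big(\mathbb E_t[\mathrm{Var}_\omega\,\mathcal A(y,\omega)]+\eta\big).
$$

*Proof.* Assume that no coordinate is read twice, and put $\tau=\eta/(2^{T+1}B^2T)$.

*Freezing.* Define the potential of a partial assignment as the expected number of fixed coordinates that are read when the free coordinates are fair coins. Suppose that a free coordinate is read with probability greater than $\tau$. The two ways of fixing it have an average potential equal to the current potential plus that probability. One of them therefore raises the potential by more than $\tau$, and we choose it.

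The potential lies in $[0,T]$. Starting from the empty assignment, the process stops after at most $T/\tau$ steps. Each free coordinate is then read with probability at most $\tau$ when $t=1/2$.

For fixed $\omega$, the algorithm is a decision tree of depth at most $T$ in the free coordinates. Each leaf has probability at least $2^{-T}$ when $t=1/2$, and at most $1$ for any $t$. So for every $t$, each free coordinate is read with probability at most $2^T\tau$.

*Coupling.* Fix $t$, and draw $y,y',\omega,\omega'$ independently. Let $Q$ and $Q'$ be the sets of free coordinates read in the runs $(y,\omega)$ and $(y',\omega')$. Then

$$
\Pr(Q\cap Q'\ne\emptyset)\le\sum_i\Pr(i\in Q)^2\le 2^T\tau T .
$$

Let $y''$ equal $y$ on $Q$ and $y'$ elsewhere. Given the seeds and the transcript of the first run, the free coordinates outside $Q$ are i.i.d. Bernoulli$(t)$ in both $y$ and $y'$. Hence $(y'',\omega,\omega')$ has the same law as $(y,\omega,\omega')$.

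We always have $\mathcal A(y'',\omega)=\mathcal A(y,\omega)$. When $Q\cap Q'=\emptyset$, we also have $\mathcal A(y'',\omega')=\mathcal A(y',\omega')$. Therefore

$$
\begin{aligned}
\mathrm{Var}_t\,\mathcal A&=\tfrac12\mathbb E\big(\mathcal A(y,\omega)-\mathcal A(y',\omega')\big)^2\\
&\le\tfrac12\mathbb E\big(\mathcal A(y'',\omega)-\mathcal A(y'',\omega')\big)^2+2B^2\cdot2^T\tau T
=\mathbb E_t[\mathrm{Var}_\omega\,\mathcal A]+\eta .
\end{aligned}
$$

*Information.* Differentiating the leaf probabilities gives $\mathcal M'(t)=\mathbb E_t[\mathcal A\,U]$, where $U=\sum_{i\in Q}(y_i-t)/(t(1-t))$. This is a sum of at most $T$ martingale differences, so $\mathbb E_tU=0$ and $\mathbb E_tU^2\le T/(t(1-t))$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* Put $\lambda=1-3\varepsilon$. Suppose that (1) fails for every $p\in\mathcal P$.

Take a smooth $h:\mathbb R\to[0,1]$ supported in $(0,1)$, with $h_1=\int h\ge0.9$. Then $h_2=\int h^2$ lies in $[h_1^2,h_1]$. For $y\in\{0,1\}^N$, define

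$$
p_y(z)=1+\sum_{i=1}^Ny_i\,h(Nz-i+1).
$$

A query to $p_y$ can be answered by reading one bit of $y$. If $\bar y=t$, the evidence and the coefficient of variation are

$$
Z(t)=1+h_1t,\qquad \chi(t)=\frac{\sqrt{h_2t-h_1^2t^2}}{1+h_1t}\ge\frac{h_1\sqrt{t(1-t)}}{1+t}.
$$

For $t\in[\frac14,\frac34]$, the last expression is at least $0.9\sqrt3/7>1/5$, so $p_y\in\mathcal P$.

Let $\mathcal A$ be $F_0$, run on $p_y$ and clipped to $[-B,B]$, where $B\ge2$. Clipping does not increase variance. If $p_y\in\mathcal P$, then $|\mathbb EF_0|\le1$ and $\mathrm{Var}\,F_0\le\chi^2\le1$. Clipping then moves the mean by at most

$$
\mathbb E\big(|F_0-\mathbb EF_0|-(B-1)\big)_+\le1/(B-1).
$$

Apply Lemma 1 for each $N$, and let $N\to\infty$ with $T,B,\eta,h$ fixed. The number of frozen bits stays bounded, so $\bar y\to t$ in probability. Since $\mathcal A$ is bounded, for each $t\in(\frac14,\frac34)$ we obtain

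$$
\limsup_N\ \mathbb E_t[\mathrm{Var}_\omega\,\mathcal A]\le\lambda^2\chi(t)^2/T .
$$

For the same reason, every limit point of $\mathcal M(t)$ is within $1/(B-1)$ of the interval $[\log Z(t)-\varepsilon,\ \log Z(t)]$.

Integrate the bound on $\mathcal M'$ over $[t_1,t_2]\subset(\frac14,\frac34)$. The integrand is bounded uniformly in $N$, so the reverse Fatou lemma gives

$$
\log\frac{Z(t_2)}{Z(t_1)}-\varepsilon-\frac2{B-1}\le\int_{t_1}^{t_2}\sqrt{\frac{\lambda^2\chi(t)^2+T\eta}{t(1-t)}}\;dt .
$$

Now let $\eta\to0$, $B\to\infty$ and $h_1\to1$. The integrand tends uniformly to $\lambda/(1+t)$. Letting $t_1\to\frac14$ and $t_2\to\frac34$ yields

$$
\log\tfrac75-\varepsilon\le(1-3\varepsilon)\log\tfrac75 .
$$

This says that $\log\frac75\le\frac13$, whereas $\log\frac75>0.336$. The contradiction proves (1).

Along a training path, $F_1-F_0=\int_0^1\Delta_\phi\,d\phi$. Fubini's theorem and Minkowski's inequality give

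$$
\int_0^1\mathbb E\Delta_\phi\,d\phi=G_0-G_1,\qquad \int_0^1\sigma[\Delta_\phi]\,d\phi\ge\sigma[F_1-F_0]\ge\rho\,\sigma[F_0].
$$

Combining these with (1) proves (2). ∎

## Appendix B. Proof of the Limit at a Point

*Proof of Theorem 2.* Write $\delta=\mathbb E\Delta$ and $\sigma=\sigma[\Delta]$.

*The noise floor.* Since $F$ is Lipschitz and $\ell$ has a density, $F$ is almost surely differentiable at $\ell_{1:T}$. Put $\pi_k=\partial_kF$. Then $\Delta=\sum_k\pi_kg_k$, and the shift property gives $\sum_k\pi_k=1$. Conditioning on $\ell_{1:T}$ shows that

$$
\sigma^2\ge\mathbb E\sum_k\pi_k^2\,v(\ell_k).
$$

Two applications of Cauchy–Schwarz now give

$$
1=\mathbb E\sum_k\pi_k\le\sigma\sqrt T/\kappa,\qquad |\delta|=\Big|\mathbb E\sum_k\pi_km(\ell_k)\Big|\le\sigma\,\Gamma\sqrt T .
$$

These are the first two claims.

*Validity at nearby laws.* Let $\mathbb E_t$ denote expectation when the $\ell_k$ are i.i.d. from $P_t$, with $w_k=e^{\ell_k}$. By (R0), (R2) and Cauchy–Schwarz, $\ell$ and $w$ are integrable under $P_t$. Keep $Z$ at its original value and define

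$$
H=F-\log Z-(\bar w/Z-1).
$$

Then $\mathbb E_0H=-G$. Since $F$ is a bound,

$$
\mathbb E_tF\le\log\mathbb E_tw\le\log Z+\mathbb E_tw/Z-1 .
$$

Hence $\mathbb E_tH\le0$ for $|t|\le t_0$.

*The derivative along the flow.* Put $a=m-c_0$ and

$$
Y=\sum_ka(\ell_k)\,\partial_kH=\sum_k\pi_km(\ell_k)-c_0-\frac1{TZ}\sum_kw_ka(\ell_k).
$$

Under $P$, the first sum on the right is $\mathbb E[\Delta\mid\ell_{1:T}]$. Also $\mathbb E[wa]=-c_0Z$, by (R0). Therefore $\mathbb E_0Y=\delta$ and

$$
\sigma[Y]\le\sigma+\frac{\sigma[wa]}{Z\sqrt T}\le\Lambda\sigma,\qquad \Lambda:=1+\frac{\sigma[wa]}{Z\kappa}.
$$

The likelihood ratio of $P_t^{\otimes T}$ to $P^{\otimes T}$ has variance at most $(1+It^2)^T-1\le e^{TIt^2}-1$. By Cauchy–Schwarz,

$$
|\mathbb E_tY-\delta|\le\Lambda\sigma\sqrt{e^{TIt^2}-1}, \tag{6}
$$

and $\mathbb E_t|Y|$ is bounded on $|t|\le t_0$.

For each starting point, $t\mapsto H(\Phi_t\ell_1,\dots,\Phi_t\ell_T)$ is absolutely continuous. Each $P_t$ has a density, so by Fubini's theorem $H$ is differentiable at this argument for almost every pair $(t,\ell_{1:T})$. The chain rule then gives

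$$
G\ge\mathbb E_tH-\mathbb E_0H=\int_0^t\mathbb E_{t'}Y\,dt' . \tag{7}
$$

*Choice of distance.* Increase $I$ if necessary so that $I>0$ and $\Gamma\le2t_0\sqrt I$. Set

$$
t_*=\sqrt{\frac{\log(1+S^2/(4\Lambda^2))}{TI}}\le\frac{S}{2\sqrt{TI}}\le t_0 .
$$

For $|t|\le t_*$, the right side of (6) is at most $S\sigma/2=|\delta|/2$. Taking $t=\mathrm{sign}(\delta)\,t_*$ in (7) gives

$$
G\ge\frac{t_*|\delta|}2\ge\frac{t_*S\kappa}{2\sqrt T}.
$$

By concavity, $\log(1+S^2/(4\Lambda^2))\ge\log(1+S^2)/(4\Lambda^2)$. The third claim follows with $c=\kappa/(4\Lambda\sqrt I)$. ∎

## Appendix C. Regularity of the Gaussian Model

*Proof of Proposition 1.* Write $z=Ax+b+s\zeta$, with $s^2=2/3$ and $\zeta\sim\mathcal N(0,I_D)$. Put $\nu=6sd$, $n=|\nu|$, $y=\zeta+\nu$ and $r=|y|$. The posterior has covariance $I_D/2$, so completing the square gives

$$
\ell=\log Z+\text{const}+3|d|^2-r^2/6,\qquad g=6d_j-2sy_j .
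$$

The weights are bounded, and $\ell$ and $g$ have all moments. The mean of $y$ is $6sd$ under the proposal and $6sd-d/s$ under the posterior. Thus $\mathbb Eg=-2d_j$ and $\mathbb E[wg]=0$, which proves (R0).

Let $\Psi(t)=\mathbb Ee^{t\vartheta_1}$ for $\vartheta$ uniform on the unit sphere, and let $\psi=(\log\Psi)'$. Since $\psi$ and $\psi'$ are the mean and variance of a variable in $[-1,1]$, we have $|\psi|\le1$ and $0\le\psi'\le1$. Also $\psi(0)=0$.

The density of $r$ is $f(r)\propto r^{D-1}e^{-r^2/2}\Psi(nr)$. Given $r$, the direction $y/r$ has density $e^{r\nu\cdot\vartheta}/\Psi(nr)\ge e^{-2nr}$ relative to the uniform law. Consequently,

$$
m=6d_j-2sr\,\psi(nr)\,\nu_j/n,\qquad v\ge4s^2r^2e^{-2nr}/D .
$$

This proves (R1) for $D\ge3$.

For (R2), take $c_0=6d_j$. In terms of $r$, the flow is $\dot r=\alpha(r):=6s\,\psi(nr)\,\nu_j/n$. The function $\alpha$ is smooth, bounded and Lipschitz, and it vanishes at $0$. So the flow, again written $\Phi_t$, exists on $(0,\infty)$ for all times and moves points at bounded speed. The function

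$$
\varsigma=-\frac{(\alpha f)'}{f}=-\alpha'-\alpha\cdot\Big(\frac{D-1}r-r+n\psi(nr)\Big)
$$

satisfies $|\varsigma(r)|\le C(1+r)$. The change of variables formula gives

$$
\frac{dP_t}{dP}(r)=\exp\int_0^t\varsigma(\Phi_{-t'}r)\,dt' .
$$

For $|t|\le1$ and a larger constant $C$, this implies $|dP_t/dP-1|\le C|t|(1+r)e^{C(1+r)}$. The factor multiplying $|t|$ is square integrable, which proves (R2). ∎

## Appendix D. Attaining the Limit Along a Path

*Proof of Theorem 3.* Let $\xi_k=p(u_k)/Z-1\in[-\frac12,1]$. These variables have mean $0$ and standard deviation $\chi\in[\frac15,\frac12]$. With $a=1-\phi$, the weights are $w_k=Z(1+a\xi_k)$. All three objectives equal $\log Z$ at $\phi=1$. So $G_1=0$, $\rho=1$ and $\int_0^1\mathbb E\Delta_\phi\,d\phi=G_0$.

Consider IWAE on $K$ weights. On $[-\frac12,1]$ we have $t^2/8\le t-\log(1+t)\le2t^2$, so its initial gap satisfies

$$
\chi^2/(8K)\le G_0\le2\chi^2/K. \tag{8}
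$$

Its gradient is

$$
-\frac{\bar\xi}{1+a\bar\xi}=-\bar\xi+\frac{a\bar\xi^2}{1+a\bar\xi}.
$$

Since $\mathbb E\bar\xi^4\le3/K^2$, this gradient satisfies

$$
\mathbb E\Delta_\phi\ge0,\qquad \sigma[\Delta_\phi]\le\chi/\sqrt K+4/K. \tag{9}
$$

For part 1, averaging $M$ independent copies gives $\sigma[\Delta_\phi]\le(\chi/\sqrt T)(1+20/\sqrt K)$. The gap is given by (8).

For part 2, the VAE gradient is an average of $T$ independent terms. Each is bounded by $1$ in absolute value and has non-negative mean. Using (9) with $K=T$ gives $\sigma[\Delta_\phi]\le(\chi/\sqrt T)(1+20/\sqrt T+5\beta)$. The gap follows from (8) with $K=1$ and $K=T$.

For part 3, let $\hat s^2=\overline{\xi^2}-\bar\xi^2\le1$. The penalty term of $F_{\rm D}$ is $-\beta a\hat s/(1+a\bar\xi)$, and its $\phi$-derivative is $\beta\hat s/(1+a\bar\xi)^2\ge0$. We have $\|\hat s-\chi\|_2\le\|\hat s^2-\chi^2\|_2/\chi\le C/\sqrt T$, and hence

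$$
\big\|\hat s\,(1+a\bar\xi)^{-j}-\chi\big\|_2\le C/\sqrt T\qquad(j=1,2). \tag{10}
$$

Combining (10) with (8) and (9) at $K=T$ gives

$$
\mathbb E\Delta_\phi\ge\beta\chi\Big(1-\frac C{\sqrt T}\Big),\qquad
\sigma[\Delta_\phi]\le\frac\chi{\sqrt T}\Big(1+C\beta+\frac C{\sqrt T}\Big),\qquad
G_0\le\beta\chi\Big(1+\frac C{\sqrt T}+\frac C{\beta T}\Big).
$$

The claim follows because $2/\sqrt T\le\beta+1/(\beta T)$. ∎

## Appendix E. Attaining the Limit at a Point

*Proof of Theorem 4.* Rescale so that $Z=1$, and take $T\ge3$. Constants depend only on the law of $(\ell,g)$.

*Tail bounds.* The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's method give

$$
\Pr(\bar w\le1-y)\le\exp\big(-Ty^2/(2\mathbb Ew^2)\big),\qquad y\ge0 . \tag{11}
$$

Let $X=\ell-\mathbb E\ell$. For $0\le\lambda\le1$, Taylor's theorem gives $\mathbb Ee^{\lambda X}\le1+\frac{\lambda^2}2\mathbb E[X^2\max(1,e^X)]$, and the last expectation is finite by (R0). Hence $\Pr(\bar X\ge y)\le e^{-cTy^2}$ for $0\le y\le1$. Since $\hat L-L=\log\bar w-\bar X$, there is a $c_1>0$ with

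$$
\Pr(\hat L\le L-y)\le2e^{-c_1Ty^2},\qquad 0\le y\le1. \tag{12}
$$

Using $\log\bar w\le\bar w-1$, we also have

$$
\mathbb E(\hat L-L)_+\le\mathbb E|\bar w-1|+\mathbb E|\bar X|\le C/\sqrt T. \tag{13}
$$

*The IWAE term.* Its gap is $\mathbb E[\bar w-1-\log\bar w]$. The integrand is at most $2(\bar w-1)^2$ when $\bar w\ge\frac12$, and at most $|\bar\ell|$ otherwise. By (11) and Cauchy–Schwarz, the gap is at most $C/T$.

Its gradient is $\Delta_{\rm I}=\overline{wg}/\bar w$. This is at most $2|\overline{wg}|$ in absolute value when $\bar w\ge\frac12$, and is always at most $\max_k|g_k|$ in absolute value. If $\bar w<\frac12$, then $\sum_{j\ne k}w_j<T/2$ for every $k$. Using $\mathbb E[wg]=0$, independence, and (11) for $T-1$ weights, we get

$$
\mathbb E\Delta_{\rm I}^2\le\frac{4\,\mathbb E[w^2g^2]}T+T\,\mathbb E[g^2]\,\Pr\Big(\sum_{j\ne1}w_j<\frac T2\Big)\le\frac CT .
$$

*The hinge.* For $2\le R\le\sqrt T$, choose

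$$
\beta=\frac R{\sqrt T},\qquad y=\sqrt{\frac{2\log R}{c_1T}},\qquad L_0=L-y .
$$

Here $L_0$ is a constant and is not differentiated. For $T\ge T_0$ we have $y\le1$. By (12), the event $E=\{\hat L\le L_0\}$ then has probability at most $2/R^2$.

The event $\hat L=L_0$ is null, because $\hat L$ is a non-constant analytic function of $\ell_{1:T}$. With $\gamma=\mathbb Eg$, the gradient of $F_{\rm H}$ therefore satisfies, almost surely,

$$
\Delta-\beta\gamma=(1-\beta\mathbf 1_{E^c})\,\Delta_{\rm I}+\beta\mathbf 1_{E^c}(\bar g-\gamma)-\beta\gamma\mathbf 1_E .
$$

Each term on the right has $L^2$ norm $O(1/\sqrt T)$, uniformly in $R$. So $\|\Delta-\beta\gamma\|_2\le C_1/\sqrt T$, which gives $\mathrm{SNR}\ge R|\gamma|/C_1-1$. By (13),

$$
G\le\frac CT+\beta\Big(y+\frac C{\sqrt T}\Big)\le\frac{C_2R\sqrt{\log R}}T .
$$

Take $R=C_3S$ with $C_3=\max(2,\,2C_1/|\gamma|)$. This is allowed for $1\le S\le\sqrt T/C_3$. It gives $\mathrm{SNR}\ge2S-1\ge S$ and the stated bound on $G$. ∎
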